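\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\hsup}{h_\mathrm{sup}}
\newcommand{\hsemi}{h_\mathrm{semi}}

\title{Contrastive Pessimistic Self-Learning:\\ Optimal Rates and No-Harm Guarantees for VC Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Contrastive pessimistic likelihood estimation ensures that unlabeled data does not lower a classifier's log-likelihood on the full training set. We combine its two ingredients with self-learning and obtain guarantees on the true error rate, for any class of classifiers of finite VC dimension $d$. Our first result holds for every data distribution. From $N$ labeled and about $N\log(N/d)$ unlabeled points, we find a member of the class that, with probability $1-\delta$, is no worse than any given supervised classifier from the class and has excess error $O(\sqrt{\tau\kappa/N}+\kappa/N)$. Here $\tau$ is the best error in the class and $\kappa=d+\log(1/\delta)$. For two classes this rate is optimal, and supervised learners that stay within the class cannot reach it in general. A similar result covers likelihood models with bounded log-odds of finite complexity when the feature distribution is known. Our second result is deterministic. If the feature distribution is known, as it is for a fixed pool, and the labels come from a member of the class up to a known noise budget, then there is a learner whose true error never increases, whichever labeled examples arrive. On random noise-free examples it has error $O(\kappa/N)$. With only finitely many samples of the features, such monotone learning is impossible even for linear classifiers in three dimensions.
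\end{abstract}

\section{Introduction}

Self-learning, in which a classifier labels unlabeled data and is then retrained on its own output, has been in use for some sixty years \cite{scudder,mclachlan}. It needs nothing beyond a supervised training routine. Like other semi-supervised methods, however, it can make a classifier considerably worse \cite{cozman}. The field has therefore long sought a way of using unlabeled data that does no harm and that demonstrably does some good.

Loog \cite{loog} took an important step with maximum contrastive pessimistic likelihood (MCPL) estimation. A candidate is judged by its \emph{contrast} with the supervised solution, and this contrast is evaluated \emph{pessimistically}, under the least favorable labeling. The result is never worse than the supervised estimate in log-likelihood on the full training set. This says nothing about the error rate or about unseen data, both of which are studied only experimentally in \cite{loog}. Nor does it say whether the gain is as large as it could be. Other work gives little cause for hope. For decreasing margin losses, no improvement can be guaranteed for all labelings \cite{krijthe}, and without a link between features and labels, unlabeled data does not change the usual worst-case rates \cite{bendavid,gopfert}.

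In this work, we let self-learning propose classifiers and let a contrastive pessimistic criterion accept or reject them. For a class $H$ of finite VC dimension, this gives two kinds of guarantee on the true error rate.

The first needs no assumption on the data distribution. With high probability, our classifier is at least as good as a given supervised classifier from $H$, which may have been trained on the very same labels. For two classes, it also attains the optimal excess error, whether the best error in $H$ is small or large. The classifier is itself a member of $H$, so a linear classifier stays linear. Supervised learners with this property provably miss the optimal rate for some classes \cite{bhmz,hlz}. The gain from unlabeled data is therefore real, and we use no more of it than is necessary in the worst case, up to a constant factor. With a known feature distribution, the argument extends to likelihood models whose log-odds are bounded and of finite complexity. No concavity is needed.

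The second guarantee is deterministic, as the one for MCPL is. It is remarked in \cite{loog} that on test data one can only expect improvement on average, since a particular training set may be unlucky. We show that bad luck can be ruled out when the feature distribution is known and the labels come from some member of $H$, up to a known noise budget. The true error of our learner then never increases, on any sequence of labeled examples. On random noise-free examples, it still falls at the rate that is optimal for two classes. We also show that no finite sample, labeled or not, can replace knowledge of the feature distribution here.

Both guarantees rest on one observation. Once the features are known, comparing a candidate with the current classifier requires labels only in the region where the current classifier is wrong. That region shrinks as learning proceeds.

\subsection{Outline}

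Section \ref{sect:back} fixes notation and reviews earlier work. Section \ref{sect:cps} introduces the method and its basic estimates. Section \ref{sect:any} treats arbitrary distributions, for the error rate (Theorem \ref{thm:error}) and for likelihoods (Theorem \ref{thm:loss}). Section \ref{sect:sure} gives the deterministic guarantee (Theorem \ref{thm:mono}) and the corresponding impossibility result (Theorem \ref{thm:imp}). Section \ref{sect:disc} discusses computation and limitations, and Section \ref{sect:conc} concludes.

\section{Background and Preliminaries}\label{sect:back}

Let $P$ be a distribution of pairs $(x,y)$ with $y\in\{1,\ldots,K\}$, and let $\mu$ be the distribution of $x$. The error rate of a classifier $f$ is
\[
\eps(f)=P(f(x)\ne y)\,,
\]
and $\eps_Q(f)$ is its error rate under another distribution $Q$. We fix a class $H$ of classifiers and let $d\ge1$ be the VC dimension of the sets $\{(x,y):h(x)\neq y\}$, $h\in H$. We assume $d$ to be finite. For $K=2$ it is the usual VC dimension of $H$. A learner is \emph{proper} if its output always lies in $H$. For a confidence parameter $\delta\in(0,\frac12]$, we write
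\[
\tau=\inf_{h\in H}\eps(h)\,,\qquad \kappa=d+\log\frac1\delta\,,\qquad r(z,a)=\sqrt{za}+a\,.
\]
The letter $C$ denotes universal constants, and we make the customary measurability assumptions on suprema and on the selection of minimizers.

Unless stated otherwise, the learner receives $N\ge1$ labeled points from $P$ and $M$ unlabeled points from $\mu$, all independent. We also consider the case in which $\mu$ is known. This includes the performance criterion of \cite{loog}: take $P$ uniform on a fixed pool with its true labels, and draw the labeled points from that pool with replacement.

A class $F$ of functions with values in $[-1,1]$ is said to have \emph{complexity} $p\ge1$ if
\[
\mathbb{E}\sup_{\phi\in F}|Q_m\phi-Q\phi|\le\sqrt{p/m}
\]
for every distribution $Q$ and every $m$. Here $Q_m$ is the empirical distribution of $m$ independent draws from $Q$. Composing all functions with a fixed map preserves this property. Besides the inequalities of Bernstein and McDiarmid, we use two classical facts about a family of sets of VC dimension at most $d$ \cite[Sections 3 and 5]{bbl}. Its indicator functions have complexity $Cd$. Moreover, for $s\ge1$, with probability at least $1-e^{-s}$ all sets $A$ in the family satisfy
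\begin{equation}\label{eq:rel}
|Q_m(A)-Q(A)|\le C\,r\Big(Q(A),\frac{d\log(3+m/d)+s}{m}\Big)\,.
\end{equation}

\subsection{Self-Learning and Its Correction}

Plain self-learning takes its own labels at face value. The resulting bias can be removed by measuring it on labeled data. This is the difference estimator of survey sampling \cite{cassel}, which also underlies prediction-powered inference \cite{ppi}. Zhu et al.\ \cite{zhu} proposed it as a training objective under the name doubly robust self-training. We use the same objective. Our contribution lies in what can be proved when it is iterated and combined with pessimism. A correction of this kind does not by itself exclude deterioration in finite samples \cite{mani}.

\subsection{Safe Semi-Supervised Learning}

The worst-case comparison with a supervised baseline is taken from \cite{loog} and from Li and Zhou \cite{lizhou}, who apply it to the accuracy on a pool, with the true labeling assumed to be among a set of low-density separators. Balsubramani and Freund \cite{bf} restrict an adversarial labeling by means of error estimates. The use of observable disagreement between classifiers to bound their errors goes back at least to Schuurmans \cite{schuurmans} and K\"a\"ari\"ainen \cite{kaariainen}. These works do not establish the optimal rates considered here.

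\subsection{Optimal Rates and Proper Learners}\label{sect:rates}

Let $K=2$ and $d\ge2$. For $N\ge\kappa$, small $\delta$, and $\tau$ bounded away from $\frac12$, no learner can guarantee an excess error of smaller order than $r(\tau,\kappa/N)$; see \cite[Chapter 14]{dgl} and the account in \cite{hlz}. The standard constructions fix $\mu$ and vary only the labels, so they apply to semi-supervised learners too.

For $\tau=0$, this rate was attained by Hanneke \cite{hanneke}, building on Simon \cite{simon}. Their idea of applying a VC bound inside the error region of an earlier classifier is essential to our proofs as well. For general $\tau$, the rate was attained only recently, by Mathiasen, Qian, and Zhivotovskiy \cite{mqz}. These optimal learners are improper, and necessarily so, because of the following two results.
\begin{itemize}
\item There are classes on which, with $\tau=0$, every proper supervised learner needs $\Omega(\frac d\epsilon\log\frac1\epsilon)$ examples to reach error $\epsilon$ with a fixed high probability \cite{bhmz}.
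\item Whenever $Cd\log(N/d)/N\le\tau\le1/C$, there is a class on which every proper supervised learner has excess error $\Omega(\sqrt{\tau d\log(1/\tau)/N})$ with probability at least $1/16$, for some distribution with best error $\tau$ \cite{hlz}.
\end{itemize}
If $\mu$ is known and $\tau=0$, a learner can be made proper by moving its output to the nearest member of $H$, which at most doubles the error \cite{asilis}. For $\tau>0$, that argument only bounds the error by about $3\tau$.

\subsection{Monotone Learning}

Viering, Mey, and Loog \cite{open} asked when more data can be guaranteed to help. Learners with a non-increasing \emph{expected} error were constructed by Pestov \cite{pestov} and by Bousquet et al.\ \cite{monotone}. Versions that hold with high probability appear in \cite{making,mhammedi}. The property in Section \ref{sect:sure} is stronger than either, as it holds for every sequence of examples. In return, it needs the feature distribution and a restriction on the labelings.

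\section{Contrastive Pessimistic Self-Learning}\label{sect:cps}

\subsection{Contrast}

Let $g$ be a fixed classifier, not necessarily in $H$, which serves to label the unlabeled data. We assume that
\begin{equation}\label{eq:M}
M\ge N\log(3+N/d)
\end{equation}
and put $\rho=\lfloor M/N\rfloor$. A \emph{block} of size $n\le N$ consists of $n$ labeled points, with empirical distribution $P_n$, and $m=\rho n$ unlabeled points, with empirical distribution $\mu_m$. If $\mu$ is known, we use it in place of $\mu_m$ and need no unlabeled sample. The corrected error of a candidate $f$ is
\begin{equation}\label{eq:corr}
\hat\eps_g(f)=\mu_m(f\ne g)+P_n(f\ne y)-P_n(f\ne g)\,.
\end{equation}
The first term is the objective of plain self-learning. The other two cancel on every point that $g$ classifies correctly. With $E=\{(x,y):g(x)\ne y\}$, we therefore have
\begin{equation}\label{eq:dec}
\begin{split}
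\hat\eps_g(f)-\eps(f)={}&(\mu_m-\mu)(f\ne g)\\
&+(P_n-P)(E\cap\{f\ne y\})-(P_n-P)(E\cap\{f\ne g\})\,.
\end{split}
\end{equation}
The labeled sample enters only through the set $E$, which does not depend on $f$. Inside a fixed small set, uniform deviations are small, and no logarithm as in Equation (\ref{eq:rel}) appears.

\begin{lem}\label{lem:dev}
Let $F$ have complexity $p$, let $E$ be a fixed event with $P(E)=z$, let $s>0$, and put $a=(p+s)/n$. With probability at least $1-3e^{-s}$,
\[
|P_n(E)-z|\le\frac z2+2a\qquad\text{and}\qquad\sup_{\phi\in F}|(P_n-P)(\phi\ind_E)|\le4\,r(z,a)\,.
\]
\end{lem}

To prove this, we may assume $z>0$. Let $k$ be the number of sample points in $E$. By Bernstein's inequality, with probability at least $1-2e^{-s}$,
\[
|k/n-z|\le\sqrt{2za}+a\le z/2+2a\,.
\]
Given which points fall in $E$, these are independent draws from $Q=P(\,\cdot\,|E)$, and
\[
(P_n-P)(\phi\ind_E)=\frac kn\,(Q_k-Q)\phi+\Big(\frac kn-z\Big)Q\phi\,,
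\]
where the first term is absent if $k=0$. By McDiarmid's inequality, with conditional probability at least $1-e^{-s}$,
\[
\sup_{\phi\in F}|(Q_k-Q)\phi|\le\sqrt{p/k}+\sqrt{2s/k}\le\sqrt{3(p+s)/k}\,.
\]
As $k/n\le2z+2a$, the total is at most $\sqrt{6a(z+a)}+\sqrt{2za}+a\le4\,r(z,a)$. This proves the lemma.

\begin{lem}\label{lem:block}
There is a universal constant $c_0\ge1$ for which the following holds. Let $\delta'\in(0,\frac12]$ and $a=c_0(d+\log(1/\delta'))/n$. With probability at least $1-\delta'$, for all $f\in H$, the last two terms in Equation (\ref{eq:dec}) are each at most $r(\eps(g),a)$ in absolute value, and
\begin{equation}\label{eq:unif}
|\hat\eps_g(f)-\eps(f)|\le r(\eps(f)+\eps(g),a)\,.
\end{equation}
\end{lem}

Indeed, the sets $\{f\ne g\}$ are the preimages of the sets $\{f\neq y\}$ under the map $(x,y)\mapsto(x,g(x))$. Both families thus have VC dimension at most $d$, and Lemma \ref{lem:dev} applies to the last two terms. For the first term, we use Equation (\ref{eq:rel}) and $\mu(f\ne g)\le\eps(f)+\eps(g)$. Since $\rho\ge\frac12\log(3+N/d)$, the additional unlabeled data absorbs the logarithm:
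\[
\frac{\log(3+m/d)}{m}\le\frac{\log\rho+\log(3+N/d)}{\rho n}\le\frac3n\,.
\]
The lemma follows on taking $s=\log(7/\delta')$ and noting that $C\,r(z,a)\le r(z,C^2a)$ for $C\ge1$.

\subsection{Pessimism}

A proposal made by self-learning replaces a baseline only if it is no worse under every distribution that is still considered possible.

\begin{defn}[Contrastive pessimistic choice]\label{def:cp}
Let $f_0$ be a baseline, $f_1$ a proposal, and $\cQ$ a set of distributions. The contrastive pessimistic choice is $f_1$ if
\[
\inf_{Q\in\cQ}\big[\eps_Q(f_0)-\eps_Q(f_1)\big]\ge0\,,
\]
and $f_0$ otherwise. For other losses, the expected loss takes the place of the error rate.
\end{defn}

This is the maximin rule of \cite{loog} on two candidates, with the adversary confined to $\cQ$. We use two immediate consequences. If $P\in\cQ$, the choice is no worse than $f_0$. If the proposal is rejected, there is a $Q\in\cQ$ with $\eps_Q(f_0)<\eps_Q(f_1)$. The work lies in showing that such a $Q$ exists only when the baseline is already nearly optimal.

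\section{Guarantees for Arbitrary Distributions}\label{sect:any}

In this section, $P$ is arbitrary. Our aim is a classifier $\hsemi\in H$ whose error, with probability $1-\delta$, is at most that of its supervised counterpart and also at most $\tau+C\,r(\tau,\kappa/N)$.

\subsection{The Self-Learning Rounds}\label{sect:rounds}

Let $J\ge0$ be the largest integer with $2^{J+1}-1\le N$, so that $2^J>N/4$. Form disjoint blocks of sizes $n_j=2^{j-1}$ for $j=1,\ldots,J+1$. Starting from any $g_0\in H$, put
\begin{equation}\label{eq:self}
g_j\in\operatorname*{argmin}_{f\in H}\hat\eps_{g_{j-1}}(f)\,,
\end{equation}
where the objective is computed on block $j$. It takes only finitely many values on a finite block. If $\mu$ is known, we can draw the unlabeled points from it for these rounds.

For the analysis, write $i=J+1-j$ and apply Lemma \ref{lem:block} to block $j$, conditionally on the earlier blocks, with $\delta'=\delta_j=2^{-i-1}\delta$. Call the resulting parameter $a_j$ and put $a=a_{J+1}$. Then
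\begin{equation}\label{eq:aj}
\sum_{j}\delta_j<\delta\,,\qquad a_j\le(1+i)2^ia\le4^ia\,,\qquad 2^{-J}\le a\le\frac{8c_0\kappa}{N}\,.
\end{equation}
We work on the event that the conclusion of the lemma holds for every block.

Let $\eps_j=\eps(g_j)$. Compare $g_j$ with classifiers $h\in H$ whose error approaches $\tau$, and apply Equation (\ref{eq:unif}) to both. As $\tau\le\eps_j$, this gives
\begin{equation}\label{eq:step}
\eps_j\le\tau+2\,r(\eps_j+\eps_{j-1},a_j)\,.
\end{equation}
With $2\sqrt{za_j}\le z/9+9a_j$, we obtain the contraction
\[
\eps_j\le\tfrac98\tau+\tfrac18\eps_{j-1}+13a_j\,.
\]
Each step back in time enlarges the bound on $a_j$ by a factor $4$ and reduces its influence by a factor $8$. Hence
\begin{equation}\label{eq:lab}
\eps_J\le\tfrac97\tau+8^{-J}+13\sum_{i\ge1}8^{1-i}4^ia\le2\tau+105a\,.
\end{equation}
This uses only the first $J$ blocks, whose total failure probability is below $\delta/2$.

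\subsection{Error Rates}

Write $g=g_J$ and $\hat h=g_{J+1}$. Let $\hsup\in H$ be the supervised classifier. It may depend on all of the data, because Equation (\ref{eq:unif}) is uniform over $H$. Let $\cQ$ consist of the distributions $Q$ that satisfy, on the last block,
\begin{equation}\label{eq:Q}
|\hat\eps_g(f)-\eps_Q(f)|\le r(\eps_Q(f)+\eps_Q(g),a)\qquad\text{for }f\in\{g,\hat h,\hsup\}\,.
\end{equation}
We define $\hsemi$ as the contrastive pessimistic choice with baseline $\hsup$ and proposal $\hat h$. On our event $P\in\cQ$, so $\eps(\hsemi)\le\eps(\hsup)$.

Next, we bound the excess error of the proposal. Put $r_\ast=r(\tau,a)$. If $f\in H$ has excess error $z=\eps(f)-\tau$, then Equation (\ref{eq:lab}) gives
\begin{equation}\label{eq:loc}
r(\eps(f)+\eps(g),a)\le\sqrt{za}+12r_\ast\le\frac z{28}+19r_\ast\,.
\end{equation}
For $u=\eps(\hat h)-\tau$, Equation (\ref{eq:step}) now yields $u\le u/14+38r_\ast$, and so $u\le41r_\ast$.

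It remains to treat a rejection. We first show that every $Q\in\cQ$ assigns nearly the true errors to our three classifiers. Let $f$ be one of them, and put $z=\eps(f)+\eps(g)$ and $z'=\eps_Q(f)+\eps_Q(g)$. As both $P$ and $Q$ satisfy Equation (\ref{eq:Q}),
\[
|\eps_Q(f)-\eps(f)|\le r(z,a)+r(z',a)\,,\qquad|\eps_Q(g)-\eps(g)|\le r(2z,a)+r(2z',a)\,.
\]
Adding these gives
\[
z'-z\le(1+\sqrt2)(\sqrt{za}+\sqrt{z'a})+4a\le\tfrac12(z+z')+10a\,.
\]
Thus $z'\le3z+20a$, so that $r(z',a)\le6\,r(z,a)$ and
\[
|\eps_Q(f)-\eps(f)|\le7\,r(\eps(f)+\eps(g),a)\,.
\]
If $\hat h$ is rejected, some $Q\in\cQ$ has $\eps_Q(\hsup)<\eps_Q(\hat h)$. For $v=\eps(\hsup)-\tau$, the last inequality and Equation (\ref{eq:loc}) then imply
\[
v\le u+\tfrac14(u+v)+266r_\ast\,,
\]
whence $v\le430r_\ast$. Together with Equation (\ref{eq:aj}), this establishes our first theorem.

\begin{thm}\label{thm:error}
Let $M\ge N\log(3+N/d)$, and let $\hsup\in H$ be computed from the data in any way. For every distribution $P$, with probability at least $1-\delta$, the classifier $\hsemi\in H$ satisfies
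\[
\eps(\hsemi)\le\min\bigg\{\eps(\hsup)\,,\ \tau+C\bigg(\sqrt{\frac{\tau(d+\log(1/\delta))}{N}}+\frac{d+\log(1/\delta)}{N}\bigg)\bigg\}\,.
\]
The self-learned classifier $\hat h$, which does not depend on $\delta$ or $\tau$, satisfies the second bound as well.
\end{thm}

For two classes, the results quoted in Subsection \ref{sect:rates} put this theorem in perspective.

First, the rate is optimal among all learners. Neither safety nor properness costs more than a constant factor.

Second, the improvement over supervised learning is real. Take the class from \cite{hlz} and $\delta=1/32$. For \emph{every} proper supervised learner there is a distribution on which, with probability at least $1/32$, its excess error exceeds that of $\hsemi$ by a factor of order at least $\sqrt{\log(1/\tau)}$. This factor is unbounded as $\tau\to0$.

Third, the amount of unlabeled data is of the right order. A supervised learner with $N+M$ examples can simulate a semi-supervised one by discarding labels. By \cite{bhmz}, a proper learner with error $O(d/N)$ at $\tau=0$ therefore needs $N+M=\Omega(N\log(N/d))$ in the worst case, as $N/d\to\infty$. So the extra examples that properness requires need not be labeled.

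\subsection{Likelihoods and Other Losses}

Now let $\mu$ be known, and consider a model $\Theta$ with loss $\ell(\theta,x,k)$. The example we have in mind is the negative log-likelihood $-\log p(x,k|\theta)$. Write $R(\theta)$ for the expected loss under $P$. We assume that the losses are $\mu$-integrable and that $R$ is bounded below. The remaining condition concerns only the differences between labels,
\[
\Delta_\theta(x,k,l)=\ell(\theta,x,k)-\ell(\theta,x,l)\,,
\]
which for a likelihood model are the log-odds. We assume that $|\Delta_\theta|\le B$ and that the functions $\Delta_\theta/B$ have complexity $p$.

The class $H$ now serves only to produce the labeler $g=g_J$, and it need not be related to $\Theta$. On the last block, of size $n=2^J$, put
\[
\hat R(\theta)=\int\ell(\theta,x,g(x))\,d\mu(x)+P_n\Delta_\theta(x,y,g(x))\,.
\]
The function $\Delta_\theta(x,y,g(x))$ vanishes outside $E=\{g(x)\neq y\}$, and $\hat R(\theta)-R(\theta)$ is the difference between its empirical and true means. Define
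\[
a'=\frac{p+\log(6/\delta)}{n}\,,\qquad w=4B\,r(2P_n(E)+4a',a')\,.
\]
By Lemma \ref{lem:dev}, with probability at least $1-\delta/2$ we have $\eps(g)\le2P_n(E)+4a'\le4\eps(g)+8a'$ and
\[
\sup_{\theta}|\hat R(\theta)-R(\theta)|\le w\le16B\,r(\eps(g),a')\,.
\]
Propose a $\theta_1$ that minimizes $\hat R$ up to $w$. Let $\cQ$ consist of the distributions with feature distribution $\mu$ whose expected losses at $\theta_\mathrm{sup}$ and $\theta_1$ lie within $w$ of $\hat R$. Then $P\in\cQ$, and we let $\theta_\mathrm{semi}$ be the contrastive pessimistic choice. The proposal has $R(\theta_1)\le\inf R+3w$. If it is rejected, then $\hat R(\theta_\mathrm{sup})<\hat R(\theta_1)+2w$, and so $R(\theta_\mathrm{sup})\le\inf R+5w$. Inserting Equation (\ref{eq:lab}) proves the following.

\begin{thm}\label{thm:loss}
Let $\mu$ be known, let the model satisfy the conditions of this subsection, and let $\theta_\mathrm{sup}\in\Theta$ be computed from the data in any way. Put $\kappa'=p+\log(1/\delta)$. With probability at least $1-\delta$,
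\[
R(\theta_\mathrm{semi})\le\min\bigg\{R(\theta_\mathrm{sup})\,,\ \inf_{\theta\in\Theta}R(\theta)+CB\bigg(\sqrt{\Big(\tau+\frac\kappa N\Big)\frac{\kappa'}N}+\frac{\kappa'}N\bigg)\bigg\}\,.
\]
\end{thm}

For a pool, the infimum corresponds to the fully labeled estimate $\hat\theta_\mathrm{opt}$ of \cite{loog}, so the theorem bounds the distance to that ideal. Writing a bounded function as an integral over its level sets shows that $p\le Cv$ if these sets have VC dimension $v$. For two-class LDA, $p$ is thus linear in the number of features, although the number of parameters is quadratic. For class-conditional Gaussian mixtures with a fixed number of components, $p$ is finite \cite{km}. In both cases, the features and parameters have to be restricted so that the log-odds are bounded.

The theorem also applies to the error rate of a small, misspecified class $\Theta$ of VC dimension $v\le d$. Let $K=2$ and suppose that $H$ contains the true labeling. At fixed confidence, the excess error within $\Theta$ is then $O(\sqrt{dv}/N)$. Simply training on the labels of $g$, as in \cite{urner}, yields the bound $O(d/N)$. A supervised learner with output in $\Theta$ cannot in general beat the order $N^{-1/2}$, as one sees from two constant classifiers and two oppositely labeled points of nearly equal mass.

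The order $\sqrt{dv}/N$ cannot be improved. Let $d=kv\le N$, and take $v$ groups of $k$ points, each point of mass $1/(4N)$. Put the remaining mass on a point with a fixed label. Let $H$ contain all labelings of the $d$ points by $\pm1$, and let $\Theta$ contain those that are constant on groups. Draw the true labels uniformly. In a given group, let $T$ be the sum of all labels and $S$ the sum over the points that were observed. Choosing the sign $\sigma$ for this group costs an excess error of $(|T|-\sigma T)/(8N)$. Each point is observed with probability at most $\frac14$, so
\[
\mathbb{E}\,\sigma T=\mathbb{E}\,\sigma S\le\sqrt{\mathbb{E}S^2}\le\tfrac12\sqrt k\,,
\]
while $\mathbb{E}|T|\ge\sqrt{k/2}$ by Khintchine's inequality \cite{szarek}. The expected total excess is therefore at least $\sqrt{dv}/(40N)$. Its second moment is at most $dv/(16N^2)$, so by the Paley--Zygmund inequality it is at least $\sqrt{dv}/(80N)$ with probability at least $1/400$.

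\section{Guarantees for Every Sequence of Examples}\label{sect:sure}

So far, harm has been excluded with probability $1-\delta$ under random sampling. The MCPL guarantee has no such proviso. We now obtain a guarantee of that kind for the true error rate, along the whole learning curve.

\subsection{A Learner That Never Gets Worse}

Let $\mu$ be known and let the true labeling be an unknown $h^\ast\in H$, so that $\eps(f)=\mu(f\ne h^\ast)$. Labeled examples $(x_1,y_1),(x_2,y_2),\ldots$ arrive one at a time. Given known numbers $b,\eta\ge0$, call the sequence \emph{admissible} if, for every $t$, at most $b+\eta t$ of its first $t$ labels differ from those of $h^\ast$. The noise-free case is $b=\eta=0$.

The learner starts from any fixed classifier $f_0$. It splits the sequence into consecutive blocks of sizes $n_j=2^{j-1}$ and changes its classifier only at the end of a block, at time $t_j=2^j-1$. With $g=f_{j-1}$, it then takes two steps.
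\begin{enumerate}
\item It proposes an $\hat h\in H$ that minimizes $\hat\eps_g$ on block $j$ up to $1/n_j$, with $\mu$ in place of $\mu_m$.
\item It lets $V_j$ be the set of $h\in H$ that disagree with at most $b+\eta t_j$ of the labels seen so far. It accepts the proposal, $f_j=\hat h$, if
\begin{equation}\label{eq:veto}
\inf_{h\in V_j}\big[\mu(g\ne h)-\mu(\hat h\ne h)\big]\ge0\,,
\end{equation}
and keeps $f_j=g$ otherwise.
\end{enumerate}
The second step is Definition \ref{def:cp}, with the learner's own previous classifier as the baseline. For an admissible sequence we have $h^\ast\in V_j$, and therefore $\eps(f_j)\le\eps(f_{j-1})$.

Any single member of $V_j$ can block a proposal, so one might fear that the learner gets stuck. To see that it does not, suppose that each $x_t$ is drawn from $\mu$, independently of the earlier examples and their labels. Fix $N$ and take $J$, $\delta_j$, $a_j$, and $a$ from Subsection \ref{sect:rounds}. Apply Lemma \ref{lem:block} to the correctly labeled pairs $(x_t,h^\ast(x_t))$ of each block, conditionally on the past. With probability at least $1-\delta$, its conclusion holds for all $j\le J+1$. For block $j$, abbreviate
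\[
E=\{g\ne h^\ast\}\,,\qquad r_j=r(\eps(g),a_j)\,,\qquad\beta_j=\frac{b+\eta t_j}{n_j}\le\frac b{n_j}+2\eta\,.
\]
The first term in Equation (\ref{eq:dec}) now vanishes, and wrong labels change $\hat\eps_g$ by at most $\beta_j$. Hence $|\hat\eps_g(f)-\eps(f)|\le2r_j+\beta_j$ for all $f\in H$. Comparing $\hat h$ with $h^\ast$ gives
\begin{equation}\label{eq:prop}
\eps(\hat h)\le4r_j+2\beta_j+1/n_j\,.
\end{equation}

Suppose now that the proposal is rejected. Then some $h\in V_j$ has
\[
\mu(g\ne h)<\mu(\hat h\ne h)\le\eps(\hat h)+\eps(h)\,.
\]
Wherever exactly one of $g$ and $h$ is wrong, the two disagree. It follows that
\[
\eps(g)+\eps(h)-\mu(g\ne h)\le2\mu(E\cap\{h\ne h^\ast\})\,.
\]
When we add these two inequalities, the error of $h$ cancels:
\begin{equation}\label{eq:key}
\eps(g)<\eps(\hat h)+2\mu(E\cap\{h\ne h^\ast\})\,.
\end{equation}
This cancellation is the crucial point. Even a perfectly consistent $h$ can have an error of order $d\log(n_j/d)/n_j$, but only its errors inside $E$ help it to block a proposal.

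Both $h$ and $h^\ast$ lie in $V_j$, so they differ on at most a fraction $2\beta_j$ of the block. Lemma \ref{lem:block} thus gives $\mu(E\cap\{h\ne h^\ast\})\le2\beta_j+r_j$. Whether the proposal is accepted or not, Equations (\ref{eq:prop}) and (\ref{eq:key}) yield
\[
\eps(f_j)\le6r_j+6\beta_j+\frac1{n_j}\le\frac18\eps(f_{j-1})+79a_j+\frac{6b}{n_j}+12\eta\,.
\]
Unrolling this by means of Equation (\ref{eq:aj}), we find that the classifier in use after $N$ examples satisfies
\[
\eps(f_{J+1})\le159a+\frac{8b}{2^J}+14\eta\,.
\]
This proves our second main result.

\begin{thm}\label{thm:mono}
Let $\mu$ be known. For every $h^\ast\in H$ and every initial classifier, the learner above has the following properties.
\begin{enumerate}
\item On every admissible sequence of examples, its true error never increases.
\item If the sequence is admissible and each $x_t$ is drawn from $\mu$ independently of the past, then for every $N$ and $\delta$, with probability at least $1-\delta$, its error after $N$ examples is at most
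\[
14\eta+C\,\frac{d+b+\log(1/\delta)}N\,.
\]
\end{enumerate}
The learner does not depend on $N$ or $\delta$, and it is proper if $f_0\in H$.
\end{thm}

For two classes and noise-free labels, this is the optimal rate of Subsection \ref{sect:rates}. The first property makes no reference to sampling. It continues to hold when the examples are selected actively, drawn from a shifted distribution, or chosen by an adversary.

\subsection{The Need for the Feature Distribution}

Consider a learner that, at time $t$, has seen $t$ labeled points and the first $M_t<\infty$ points of an unlabeled sample, where $M_t$ is non-decreasing. It may be improper and may use a random seed. Let $f_t$ now denote its classifier at time $t$. We ask for much less than in Theorem \ref{thm:mono}. For some fixed $t_0\ge0$, and under independent sampling from any finitely supported, linearly separable two-class distribution on $\mathbb{R}^3$, we require that
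\begin{equation}\label{eq:as}
\eps(f_{t+1})\le\eps(f_t)\quad\text{almost surely, for all }t\ge t_0\,.
\end{equation}

Fix $N\ge t_0$. Take $2N+2$ points on a circle, and a point $x_\circ$ outside the plane of the circle whose label is always $1$. For $c\in\{1,2\}$, let $h_c$ give label $c$ to all points on the circle. This labeling is linearly separable, and it remains so if the label of any one point on the circle is flipped.

Fix a time $t\ge t_0$ and any data up to time $t+1$ that are supported on these points and labeled by $h_c$. Let $x$ be a point on the circle that is not among the labeled ones. We claim that $f_{t+1}(x)=f_t(x)$ for almost every seed. Put mass $\frac23$ on $x$ and spread the rest evenly over the other points. For either label of $x$, this is a separable distribution under which the given data have positive probability. If the prediction at $x$ changed, then for one of the two labels the error would rise from at most $\frac13$ to at least $\frac23$. By Equation (\ref{eq:as}), this happens only for a null set of seeds, which proves the claim.

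Now spread mass $q=1/(2t_0+2)$ evenly over the circle and put the rest on $x_\circ$. Run the learner with $h_1$ and with $h_2$ as the true labeling, using the same features and the same seed. With probability at least $\frac12$, the first $t_0$ labeled points all equal $x_\circ$, and then both runs have the same $f_{t_0}$. At time $N$, at least half of the circle is still unlabeled. By the claim, both runs still agree with $f_{t_0}$ there, so each such point is misclassified in one of them. The two expected errors therefore sum to at least $q/4$, and we have shown the following.

\begin{thm}\label{thm:imp}
Suppose that a learner uses finitely many labeled and unlabeled points at each time and satisfies Equation (\ref{eq:as}). Then for every $N\ge t_0$ there is a finitely supported, linearly separable distribution on $\mathbb{R}^3$ for which
\[
\mathbb{E}\,\eps(f_N)\ge\frac1{16(t_0+1)}\,.
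\]
\end{thm}

For learners that may never get worse, knowing the feature distribution thus makes the difference between the optimal rate and a worst-case error that does not tend to zero at all.

\section{Discussion}\label{sect:disc}

\subsection{Carrying Out the Optimization}

For two classes, Equation (\ref{eq:corr}) can be rewritten as
\[
\hat\eps_g(f)=\mu_m(f\ne g)+2P_n(g\ne y,\,f\ne y)-P_n(g\ne y)\,.
\]
The last term does not depend on $f$. A round of self-learning therefore labels the unlabeled block with $g$, adds $2\rho$ copies of each labeled point that $g$ gets wrong, and minimizes the ordinary training error. Theorem \ref{thm:error} needs at most $\log_2(N+1)$ such rounds. Its pessimistic step involves $Q$ only through three error rates. One may let these range over all triples in $[0,1]^3$ that satisfy Equation (\ref{eq:Q}). This leaves the proof unchanged and gives a convex program in three variables.

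For two classes, a finite pool, and noise-free labels, the test in Equation (\ref{eq:veto}) is also a weighted error minimization. One minimizes $\mu(g\ne\hat h,\,h\ne g)$ over $h$, with large weights on the labeled examples to enforce consistency. Theorem \ref{thm:mono} then takes two minimizations each time the sample size doubles.

Exact error minimization is computationally hard for many classes. Our results are efficient only relative to a routine that performs it, and we have not tried to optimize the constants.

\subsection{Limits of the Guarantees}

Theorem \ref{thm:error} allows all labelings but has a failure probability. Theorem \ref{thm:mono} has no failure probability in its no-harm part but restricts the labelings. One cannot have both advantages. Suppose that, on a pool, a learner with $N$ labels must be no worse than a baseline under every labeling of the remaining points. One such labeling agrees with the baseline on all of them, and under it the baseline makes at most $N$ errors. The learner can therefore deviate from the baseline on at most $N$ unlabeled points, however large the pool. This is the error-rate counterpart of the limit found in \cite{krijthe}.

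Our claims of optimality concern two classes and the worst case over distributions. It remains open what rate a learner that never gets worse can attain for one particular feature distribution. It is also open whether its pessimistic step can be carried out in polynomial time for linear classifiers in high dimensions.

\section{Conclusion}\label{sect:conc}

Contrast and pessimism give guarantees on the true error rate for every class of finite VC dimension. Under arbitrary distributions, they turn self-learning into a proper learner that, with high probability, is no worse than its supervised counterpart and that, for two classes, attains the optimal rate. With a known feature distribution and labels that come from the class up to a known noise budget, they give a learner that no sequence of examples can make worse. In general, neither result can be had from a labeled sample alone.

\end{document}
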